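# Finite Termination of the Randomized Block Coordinate DC Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the concave part of a difference of convex (DC) program has $N$ affine pieces, the DC Algorithm (DCA) finds an exact critical point within $N$ iterations. We determine what becomes of this guarantee under randomized block coordinate updates. For a separable convex part with $n$ blocks, we prove termination after $O(nN^2\log(n+1))$ block updates in expectation, independently of the dimension and of all numerical data. The bound is tight for $n\ge N^6$, even for scalar soft-thresholding updates on problems that DCA solves in one iteration. The exponent of $N$ is optimal already for three blocks.

## 1 Introduction

We consider DC programs of the form
$$
\min_{x\in\mathcal M}\ \phi(x):=f(x)+g(x)-h(x),\qquad h(x)=\max_{1\le j\le N}\{\langle v_j,x\rangle-h_j\}. \tag{1}
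$$
Here $f,g:\mathbb R^m\to\mathbb R$ are convex, $f$ is smooth, and $\mathcal M$ is closed and convex. We assume that $f$, $g$ and $\mathcal M$ are separable over $n$ blocks of coordinates, so the blocks interact only through the polyhedral term $h$.

DCA replaces $h$ by an affine piece that is active at the current point and minimizes the resulting convex surrogate. On problem (1) it is a finite method [1]. Every iteration exhausts one piece, so at most $N$ iterations are needed, however badly the data are scaled.

Maskan, Halvachi, Sra and Yurtsever [2] introduced the Block Coordinate DC Algorithm (BDCA), which minimizes the surrogate over one random block and then linearizes again. They proved an $O(n/K)$ bound on a stationarity gap after $K$ updates. In this sense, an *epoch* of $n$ block updates is as good as one DCA iteration.

We ask whether the same exchange rate holds for finite termination. The classical argument does not apply, because a block update does not exhaust a piece. BDCA can leave a piece and return to it, and its iterates range over as many as $(N+1)^n$ points. Since about $\log n$ epochs are needed to visit every block, a natural guess is $N\log n$ epochs. The guess is wrong by a factor of $N$. Our contributions are as follows.

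- We prove that BDCA reaches an exact critical point in $O(N^2\log(n+1))$ expected epochs, with an absolute constant (Theorem 3). No strong convexity, error bound or nondegeneracy is assumed.
- We prove a matching lower bound for $n\ge N^6$, with scalar blocks, $f=\frac12\|\cdot\|^2$ and $g=\lambda\|\cdot\|_1$ (Theorem 6). For every $n\ge3$, we prove a lower bound of order $N^2/\log N$ epochs (Theorem 7).
- In these examples all surrogates have the same minimum value. We show that such problems need only $O(N\log(2n\kappa))$ epochs if they are unconstrained and the convex part is smooth with condition number $\kappa$ (Proposition 5).

## 2 Related Work

### 2.1 Related Work on Polyhedral DC Programs

Finite convergence of DCA on polyhedral programs is due to Pham Dinh and Le Thi [1]; see [3] for a survey. Dong and Tao [4] obtain linear rates for DCA-based methods with a finite-max concave part, under error bound conditions. Abbaszadehpeivasti et al. [5] give exact sublinear rates for general DC programs. These results concern updates of the full vector.

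### 2.2 Related Work on BDCA

The closest work is [2], whose algorithm we analyze. Besides the sublinear rate, it proves a linear rate under a generalized Polyak–Łojasiewicz inequality. Fatemi et al. [6] extend the sublinear rate to objectives that are DC in each block. Deng and Lan [7] and Yuan [8] study proximal coordinate methods for DC problems, with sublinear rates and, in [8], linear rates under an error bound. All these guarantees depend on a target accuracy and on the scale of the data. We know of no earlier bound on the exact termination time of BDCA.

### 2.3 Related Techniques

We remove the dependence on the data by counting the scales that a decreasing quantity can visit. This principle is familiar from strongly polynomial analyses such as that of Radzik [9]. Our difficulty is that too many scales are possible. We must show that random sampling skips most of them, although the active piece reacts to every draw. The potential in Lemma 1 borrows the idea of paying for switches in a log-sum-exp from the tracking of experts [10].

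## 3 Block Coordinate DCA on Polyhedral Problems

Write $[n]=\{1,\dots,n\}$, $\mathcal M=\mathcal M_1\times\dots\times\mathcal M_n$ and $f(x)+g(x)=\sum_iF_i(x_i)$. Then $\phi=\min_j\phi_j$, where
$$
\phi_j(x)=\sum_{i=1}^n\big(F_i(x_i)-\langle v_{ij},x_i\rangle\big)+h_j .
$$
We assume that every block subproblem has a solution, and that the solver always returns the same one,
$$
z_{ij}\in\operatorname*{argmin}_{y\in\mathcal M_i}\ F_i(y)-\langle v_{ij},y\rangle .
$$
The second requirement is automatic when solutions are unique. The point $z_j=(z_{1j},\dots,z_{nj})$ minimizes $\phi_j$ over $\mathcal M$, and we put $c_j=\phi_j(z_j)$.

One update of BDCA consists of three steps:

1. Select an active piece $j$, meaning $\phi_j(x)=\phi(x)$. Ties may be broken using the entire past.
2. Draw $i\in[n]$ uniformly and independently of the past.
3. Set $x_i\leftarrow z_{ij}$.

Let $T$ be the number of updates performed before Step 1 first finds $\phi(x)=c_j$. At that moment $x$ minimizes its own surrogate, so
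$$
v_j\in\big(\nabla f(x)+\partial g(x)+\mathcal N_{\mathcal M}(x)\big)\cap\partial h(x).
$$
Thus $x$ is a critical point, and the gap of [2] vanishes. Conversely, if $j$ is the only active piece and $\phi(x)>c_j$, then $x$ is not critical.

**Labels.** The *label* $a_i$ of block $i$ is the piece used at its latest update, with $a_i=0$ before its first update. Let $z_{i0}$ be the initial value of the block, and define
$$
w_i(a,j)=F_i(z_{ia})-F_i(z_{ij})-\langle v_{ij},z_{ia}-z_{ij}\rangle\ \ge0 .
$$
If $j$ is the selected piece, its *excess* is
$$
E:=\phi(x)-c_j=\sum_{i=1}^n w_i(a_i,j). \tag{2}
$$
Since $\phi\le\phi_j$, updating block $i$ decreases $\phi$ by at least $w_i(a_i,j)$.

**Continuous time.** We give every block an independent Poisson clock of rate one and update it when its clock rings. This does not change the law of the sequence of iterates. We let the process continue after the termination time $\tau$. Updates occur at total rate $n$, so $\mathbb E T=n\,\mathbb E\tau$.

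### 3.1 Termination Guarantees for BDCA

For the excess to have a given size, a label must occur on blocks where it contributes to the excess and be absent from all blocks where it would contribute too much. The next definition describes such configurations.

**Definition 1.** A *pattern* is a triple $(i,a,D)$ with $i\in[n]$, $a\in[N]$ and $D\subseteq[n]\setminus\{i\}$. It is *matched* if $a_i=a$ and $a_b\ne a$ for all $b\in D$. A *family* assigns a weight $\alpha_{i,a,D}\ge0$ to each pattern. Its *mass* is $\sum\alpha_{i,a,D}/(|D|+1)$. It is *triggered* if its matched patterns have total weight at least one.

A family of small mass is rarely triggered. We show that this remains true when the family is chosen adaptively from an ordered list, at a cost of $O(1)$ epochs per entry.

**Lemma 1.** *Fix families $\alpha^1,\dots,\alpha^Q$ of mass at most $\delta$. Let $q(t)\in[Q]$ be adapted and nondecreasing, changing only at updates. Then for every $K>0$,*
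$$
\mathbb E\int_0^K\mathbf 1\{\alpha^{q(t)}\text{ is triggered at time }t\}\,dt\ \le\ 240\,\delta K+45\,Q .
$$

*Proof.* Fix a target time $\bar t$. For $0\le t\le\bar t$, put
$$
s=e^{-(\bar t-t)/2},\qquad \theta=\tfrac15s^2e^{s-1},\qquad \sigma=s^2e^{-s},\qquad \eta=\frac s4,\qquad \gamma=\frac1{4s}.
$$
Then $\dot\theta=(1+s/2)\theta$ and $\dot\sigma=(1-s/2)\sigma$. Using $\theta\le s/5$, $e^\theta-1\le\theta(1+\theta)$ and $1-e^{-\theta}\ge0.9\,\theta$, we get
$$
\dot\theta\ge(1+\eta)(e^\theta-1),\qquad \dot\sigma\le(1-\eta)\sigma,\qquad (1-\eta)(1-e^{-\theta})\ge\tfrac23\theta. \tag{3}
$$

*Step 1: one family.* For a pattern $(i,a,D)$, let $k$ be the number of blocks of $D$ with label $a$, and put $P_{i,a,D}=e^{-\theta(1+k)}$. Define the following functions of time and labels:
$$
A_{ia}=\sum_D\alpha_{i,a,D}P_{i,a,D},\qquad U_{ia}=\sigma\,\mathbf 1\{a_i=a\}\min(1,A_{ia}),
$$
$$
V_{ia}=30\sum_D\frac{\alpha_{i,a,D}P_{i,a,D}}{|D|+1},\qquad X=1+\sum_{i,a}(U_{ia}+V_{ia}).
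$$
Let $j$ be the selected piece. Write $\Delta_bY$ for the change in a function $Y$ when block $b$ receives label $j$, and set
$$
\mathcal LY=\partial_tY+\sum_{b=1}^n\big(\Delta_bY+\eta|\Delta_bY|\big),
$$
where $\partial_t$ is the right derivative. The operator $\mathcal L$ is subadditive and positively homogeneous. We claim that $\mathcal LX\le0$.

First let $a\ne j$. An update can only decrease $k$, and (3) gives
$$
\mathcal LP_{i,a,D}=\big[-\dot\theta(1+k)+k(1+\eta)(e^\theta-1)\big]P_{i,a,D}\le0 .
$$
Hence $\mathcal LV_{ia}\le0$ and $\mathcal LA_{ia}\le0$. We also have $\mathcal L\min(1,A_{ia})\le0$. Indeed, all its terms vanish if $A_{ia}>1$. Otherwise truncation preserves the time derivative and can only shorten the upward jumps.

If $a_i\ne a$, then $\mathcal LU_{ia}=0$. If $a_i=a$, then, since $A_{ia}$ does not depend on $a_i$,
$$
\mathcal LU_{ia}=\big(\dot\sigma-(1-\eta)\sigma\big)\min(1,A_{ia})+\sigma\,\mathcal L\min(1,A_{ia})\le0 .
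$$

Now let $a=j$. An update can only increase $k$, and
$$
\mathcal LP_{i,a,D}=-\big[\dot\theta(1+k)+(|D|-k)(1-\eta)(1-e^{-\theta})\big]P_{i,a,D}\le-\tfrac23\theta(|D|+1)P_{i,a,D}.
$$
Thus $\mathcal LV_{ia}\le-20\theta A_{ia}\le-(4/e)s^2A_{ia}$. The only positive term in $\mathcal LU_{ia}$ is $\dot\sigma\min(1,A_{ia})$ if $a_i=a$, and $(1+\eta)\sigma\min(1,A_{ia})$ otherwise. Both are at most $\frac54s^2A_{ia}$. Since $4/e>5/4$, the claim follows.

*Step 2: taking powers.* An update of block $b$ changes at most two of the terms $U_{ba}$, in opposite directions and by at most $\sigma$ each. Every other term of $X-1$ is multiplied by a factor in $[e^{-\theta},e^\theta]$. Therefore
$$
|\Delta_bX|\le\sigma+(e^\theta-1)(X-1)\le s^2X .
$$
The number $y=\gamma\Delta_bX/X$ then satisfies $|y|\le\eta$, and
$$
\Delta_b(X^\gamma)\le X^\gamma(e^y-1)\le X^\gamma(y+\eta|y|).
$$
With $\gamma$ held fixed in the time derivative, we conclude that
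$$
\partial_t(X^\gamma)+\sum_b\Delta_b(X^\gamma)\le\gamma X^{\gamma-1}\mathcal LX\le0. \tag{4}
$$

*Step 3: all families.* Let $X_q$ be the function associated with $\alpha^q$, and put $X_q=1$ for $q>Q$. Define
$$
\Phi_q=\frac1\gamma\log\sum_{r\ge0}2^{-r-1}X_{q+r}^{\gamma}\ \ge0 .
$$
This is the logarithm of a power mean, so it is nondecreasing in $\gamma$, while $\gamma$ decreases with time. Together with (4) and the concavity of the logarithm, this gives $\partial_t\Phi_q+\sum_b\Delta_b\Phi_q\le0$, whichever piece is selected. Also,
$$
\Phi_{q+1}\le\Phi_q+\frac{\log2}{\gamma}=\Phi_q+4s\log2 .
$$
At time zero all labels are $0$, so $X_q\le1+30\delta$ and $\Phi_q\le30\delta$ for every $q$. Let $t_1\le t_2\le\cdots$ be the times of the unit increases of $q(t)$, listed with multiplicity. Dynkin's formula yields
$$
\mathbb E\,\Phi_{q(\bar t)}(\bar t)\le30\delta+4\log2\ \mathbb E\sum_{t_l\le\bar t}e^{-(\bar t-t_l)/2}.
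$$
At time $\bar t$ we have $\sigma=1/e$ and $\theta=1/5$. If $\alpha^q$ is triggered, then $X_q\ge1+e^{-6/5}$, and Jensen's inequality gives $\Phi_q\ge\frac12\log X_q\ge\frac18$. Hence
$$
\mathbb P\big(\alpha^{q(\bar t)}\text{ is triggered at time }\bar t\big)\le240\delta+32\log2\ \mathbb E\sum_{t_l\le\bar t}e^{-(\bar t-t_l)/2}.
$$
Integrate over $\bar t\in[0,K]$. There are fewer than $Q$ times $t_l$, and each contributes at most $64\log2<45$. ∎

We will associate the families with intervals of objective values. The next lemma accounts for the time spent near the lower ends of these intervals.

**Lemma 2.** *Partition $\mathbb R$ into $Q$ intervals $(\beta,\beta']$, called cells, whose endpoints include all numbers $2c_j-c_{j'}$ with $j,j'\in[N]$. Call a time $t<\tau$ exceptional if $[\phi(x)-E/2,\phi(x)]$ is not contained in one cell. The expected total exceptional time is at most $6Q$.*

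*Proof.* Consider an exceptional time with selected piece $j$ and value $\ell=\phi(x)\in(\beta,\beta']$. Since $c_j<\ell$ is an endpoint, $c_j\le\beta$. The inequality $\ell-E/2\le\beta$ means that $\ell-\beta\le\beta-c_j$.

Let $c$ be the largest of $c_1,\dots,c_N$ not exceeding $\beta$. Since $2c-c_j$ is an endpoint, there are two cases.

- If $2c-c_j\ge\beta'$, put $H=\beta'-\beta$. Then $E\ge c-c_j\ge H$ and $\ell-\beta\le H$.
- If $2c-c_j\le\beta$, put $H=\beta-c$. Then $E\ge H$ and $\ell-\beta\le\beta-c_j\le2H$.

In both cases $0<\ell-\beta\le2H$ and $E\ge H$, where $H$ is one of two numbers determined by the cell.

Fix the cell and $H$. Sum the decreases of $\phi$, each truncated at $H$, over the updates that start with $\phi(x)\in(\beta,\beta+2H]$. This sum is at most $3H$. At the times under consideration, (2) shows that it grows at expected rate at least
$$
\sum_i\min\big(H,w_i(a_i,j)\big)\ge\min(H,E)=H.
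$$
These times therefore have expected total length at most $3$. Summing over the cells and both choices of $H$ completes the proof. ∎

The two lemmas combine to give our main result.

**Theorem 3.** *There is an absolute constant $C$ such that BDCA, applied to problem (1) from any feasible point, satisfies*
$$
\mathbb E T\le C\,nN^2\log(n+1).
$$

*Proof.* For $a,j\in[N]$ and $u>0$, define
$$
D_{aj}(u)=\{i:w_i(a,j)>2u\},\qquad d_{aj}(u)=|D_{aj}(u)|,\qquad R_{aj}(u)=\sum_{i\notin D_{aj}(u)}\frac{w_i(a,j)}{2u}.
$$
Define a measure on objective values by
$$
\nu(I)=\sum_{a,j}\int_{\{u>0:\ c_j+u\in I\}}\frac{R_{aj}(u)}{1+d_{aj}(u)+R_{aj}(u)}\,\frac{du}{u}.
$$
The function $d_{aj}+R_{aj}=\sum_i\min\{1,w_i(a,j)/(2u)\}$ is Lipschitz, takes values in $[0,n]$, and has derivative $-R_{aj}/u$ almost everywhere. Each integrand is thus the derivative of $-\log(1+d_{aj}+R_{aj})$, and
$$
\nu(\mathbb R)\le N^2\log(n+1).
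$$
Since $\nu$ has no atoms, we can choose cells as in Lemma 2, each of measure at most $1/8000$, with
$$
Q\le1+N^2+8000N^2\log(n+1).
$$
Number the cells from right to left. The index $q(t)$ of the cell containing $\phi(x)$ is then nondecreasing.

We now attach a family to each cell $I$. Call $(a,j,u)$ *light* if $R_{aj}(u)\le1+d_{aj}(u)$. For every light triple with $c_j+u\in I$ and every $i\notin D_{aj}(u)$, give the pattern $(i,a,D_{aj}(u))$ the weight
$$
\frac{2w_i(a,j)}{u}\,\frac{du}{u}.
$$
The weight of a pattern is obtained by integrating these contributions over $u$ and summing over $j$. Light triples satisfy
$$
\frac{4R_{aj}}{1+d_{aj}}\le\frac{8R_{aj}}{1+d_{aj}+R_{aj}},
$$
so the family has mass at most $8\nu(I)\le10^{-3}$.

We claim that the family of the current cell $I$ is triggered at every nonexceptional time $t<\tau$ at which no label is $0$. Let $j$ be the selected piece and let $u\in[E/2,E]$, so that $c_j+u\in I$. Every term of (2) is at most $2u$. Consequently, all patterns $(i,a_i,D_{a_ij}(u))$ are matched. Moreover,
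$$
\sum_i\frac{2w_i(a_i,j)}u=\frac{2E}{u}\ge2.
$$
If $(a,j,u)$ is not light for some $a$, then $\nu$ has density at least $1/(2u)$ at $c_j+u$. Such values of $u$ have $du/u$-measure at most $2\nu(I)$. The matched weight is therefore at least $2(\log2-2\nu(I))\ge1$, as claimed.

The label $0$ disappears after expected time at most $1+\log n$. Lemmas 1 and 2 now give
$$
K\,\mathbb P(\tau>K)\le\mathbb E\min(\tau,K)\le1+\log n+51Q+0.24K .
$$
For $K=4(1+\log n+51Q)$, we obtain $\mathbb P(\tau>K)\le1/2$. This holds for every starting point and tie-breaking rule. We may therefore apply it again at times $K,2K,\dots$, resetting the labels to $0$. It follows that $\mathbb P(\tau>rK)\le2^{-r}$ for all integers $r\ge0$, and $\mathbb ET\le2nK$. ∎

**Remark 4.** The proof uses only (2) and the decrease stated after it. It thus applies to the minimum of any $N$ block-separable functions, convex or not, with a fixed choice of block minimizers. Separability cannot be dropped: even for $h=0$, coordinate minimization of a coupled quadratic need not terminate.

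### 3.2 Faster Termination for Smooth Convex Parts

**Proposition 5.** *Suppose that $g=0$, $\mathcal M=\mathbb R^m$, and $f$ is $L$-smooth and $\mu$-strongly convex, with $\kappa=L/\mu$. If $c_1=\dots=c_N$, then $\mathbb ET=O(nN\log(2n\kappa))$.*

*Proof.* Here $E=\phi(x)-c_1$ is nonincreasing, and (2) gives $\mathbb E[E(t)]\le e^{-t}E(0)$. Put $r=\sqrt{2E/\mu}$. Then $\mathbb E\,r(t)\le e^{-t/2}r(0)$, and $\|x-z_j\|\le r$ for the selected piece $j$.

Let $\rho=36\sqrt n\,r$, and let $Y(t)$ be a largest subset of $\{z_1,\dots,z_N\}$ with pairwise distances greater than $\rho(t)$. Its size is nondecreasing and lies in $[1,N]$. It suffices to show that, with probability at least $1/2$, either BDCA terminates or $|Y|$ grows within time $O(\log(2n\kappa))$.

The path length of the iterates grows at expected rate $\sum_i\|x_i-z_{ij}\|\le\sqrt n\,r$. Its total expectation is thus at most $2\sqrt n\,r(0)$. With probability at least $3/4$, every $z_j$ that is ever selected lies within $9\sqrt n\,r(0)$ of $x(0)$. With probability at least $7/8$, every block is updated by time $t_1=\log(8n)$.

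Let $d$ be the diameter of the set of points $z_j$ selected during $[0,t_1]$. The first event gives $2d\le\rho(0)$. On the second, the selected piece at time $t_1$ satisfies $\|x-z_j\|^2\le nd^2$, so $\rho(t_1)\le36n\sqrt\kappa\,d$. If $d=0$, the algorithm has terminated. Otherwise, after a further time $2\log(600n\sqrt\kappa)$, Markov's inequality gives $\rho<d/2$ with conditional probability at least $7/8$.

Take selected points $z,z'$ at distance $d$. If both were within the new $\rho$ of $Y(0)$, two points of $Y(0)$ would be at a distance in $(0,2d)$. This contradicts $2d\le\rho(0)$. Hence one of $z,z'$ can be added to $Y(0)$, and $|Y|$ grows. ∎

## 4 Lower Bounds

In both constructions below, $c_j=0$ for all $j$. Every $z_j$ is then a global minimizer, and DCA solves the problem in one iteration. BDCA is slower because its iterate retains traces of several pieces, and a pair of pieces can store a counter with about $N^2$ values.

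### 4.1 Coordinate Updates with $\ell_1$ Regularization

We use a convex part of the same form as in the logistic regression experiment of [2]. Each update is a soft-thresholding step.

**Theorem 6.** *There is an absolute constant $c>0$ such that the following holds for all $N\ge1$ and $n\ge N^6$. Some instance of (1) with at most $N$ pieces, scalar blocks, $\mathcal M=\mathbb R^n$, $f=\frac12\|\cdot\|^2$ and $g=\lambda\|\cdot\|_1$ has a starting point from which BDCA needs at least $c\,nN^2\log(n+1)$ expected updates to reach a critical point.*

*Proof.* For bounded $N$, take $h=0$ and start at $(1,\dots,1)$. Every coordinate must be sampled, which takes at least $n\log(n+1)$ expected updates. We may therefore assume that $N$ is large.

*Construction.* Put $A=\lfloor(N-2)/4\rfloor$ and $S=4A(A+1)$. For $s\in\mathbb Z$, define
$$
j_s=\begin{cases}(0,\ s\bmod 4A),&s\text{ even},\\ (1,\ s\bmod 4(A+1)),&s\text{ odd}.\end{cases}
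$$
These $4A+2$ symbols index the pieces. The piece $j_s$ determines $j_{s\pm2}$, as well as $s\bmod4$, which we call its *type*. By the Chinese remainder theorem, the pair $(j_{s-1},j_s)$ determines $s\bmod S$.

Let $k=\lfloor\sqrt{n/(2N)}\rfloor$, so that $k\ge n^{5/12}/2\ge N^{5/2}/2$. Give each piece $a$ its own group of coordinates $G_a$, split into disjoint sets $B_a$ and $U_a$ of sizes $k$ and $k^2$. Put $\omega_s=(2n)^{S+1-s}$ and $\lambda=\omega_0$. For $i\notin G_j$, define
$$
W_{ij}=\begin{cases}\omega_s,&j=j_s\text{ and }i\in G_{j_{s-1}}\text{ for some }s\in[S],\\ 0,&j=j_s\text{ and }i\in U_{j_{s-2}}\text{ for some }s,\\ \lambda,&\text{otherwise}.\end{cases}
$$
Set $v_{ij}=\lambda+1$ for $i\in G_j$ and $v_{ij}=\lambda-W_{ij}$ otherwise. Then $z_j$ is the indicator vector of $G_j$. Choose $h_j$ so that $c_j=0$. For $x\in\{0,1\}^n$,
$$
\phi_j(x)=\tfrac12\|x-z_j\|^2+\sum_{i\notin G_j}W_{ij}x_i .
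$$

*The active piece.* For $2\le s\le S$, call $x\in\{0,1\}^n$ an *$s$-state* if it is supported on $U_{j_{s-2}}\cup G_{j_{s-1}}\cup G_{j_s}$ and has a one in each of the sets
$$
G_{j_{s-1}},\qquad U_{j_{s-2}}\cup G_{j_s},\qquad U_{j_{s-2}}\cup B_{j_{s-1}} .
$$
At such a point, $0<\phi_{j_s}(x)\le n/2+n\omega_s<\omega_{s-1}$.

We check that every other piece has value at least $\omega_{s-1}$. The one in the first set costs $\lambda$ to every piece except $j_{s-1}$, $j_{s+1}$ and those of the same type as $j_s$. The one in the second set costs at least $\omega_{s-1}$ to $j_{s-1}$. It also costs $\lambda$ to every piece other than $j_s$ that has the type of $j_s$. The one in the third set costs $\lambda$ to $j_{s+1}$. Thus $j_s$ is the only active piece, and $x$ is not critical.

*Phases.* We say that phase $s$ *starts well* if $x\in\{0,1\}^n$ is supported on $U_{j_{s-2}}\cup G_{j_{s-1}}$, has $r_s\ge1$ ones in $U_{j_{s-2}}$, and equals one on at least half of each of $B_{j_{s-1}}$ and $U_{j_{s-1}}$. We start phase $2$ with ones on $G_{j_1}$ and on a single coordinate of $U_{j_0}$.

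Let $J_s$ be the set of ones in $U_{j_{s-2}}\cup B_{j_{s-1}}$ at the start of phase $s$. The phase ends when every coordinate of $J_s$ has been sampled. It *succeeds* if the following events occur:

1. Some coordinate of $G_{j_s}$ is sampled before all $r_s$ ones in $U_{j_{s-2}}$ have been.
2. Some one in $U_{j_{s-1}}$ is still unsampled at the end.
3. The phase lasts at least $\frac12\log k$ units of time.
4. At least half of each of $B_{j_s}$ and $U_{j_s}$ is sampled within that time.

In a successful phase, induction over the updates shows that every iterate before the end is an $s$-state, and that phase $s+1$ starts well.

Condition on the past at the start of a phase that starts well. Event 1 fails with probability at most $1/k^2$. Since $|J_s|\ge k/2$, event 3 fails with probability at most $(1-k^{-1/2})^{k/2}$. Event 4 fails with probability $O(1/k)$ by Chebyshev's inequality.

The coordinates are first sampled in a uniformly random order. Event 2 therefore fails with probability at most $(r_s+k)/(k^2/2)$. For the same reason, each one in $U_{j_{s-1}}$ survives the phase with probability $1/(|J_s|+1)\le2/k$. Hence
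$$
\mathbb E\big[r_{s+1}\mathbf 1\{\text{phases }2,\dots,s\text{ succeed}\}\big]\le2k .
$$
Since also $r_2=1$, the first failure occurs in any given phase with probability $O(1/k)$.

Now $S/k=O(N^{-1/2})$, so phases $2,\dots,S$ all succeed with probability at least $1/2$. The expected time to reach a critical point is then at least $\frac14(S-1)\log k=\Omega(N^2\log n)$. Multiplying by $n$ completes the proof. ∎

### 4.2 Problems with Few Blocks

The quadratic dependence on $N$ does not require many blocks. The proof of the next result is in Appendix A.

**Theorem 7.** *There are absolute constants $c>0$ and $N_0$ such that the following holds for all $n\ge3$ and $N\ge N_0$. Some instance of (1) with at most $N$ pieces, $f=g=0$, and $\mathcal M$ a product of simplices has a starting point from which BDCA needs at least $c\,nN^2/\log N$ expected updates to reach a critical point.*

**Remark 8.** The additional factor $N$ comes from linearizing after every update. If the piece is kept until all blocks have been sampled, the method reproduces DCA and terminates within $N(1+\log n)$ expected epochs.

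**Remark 9.** The lower bounds concern exact termination, and their data span an exponentially large range. On these instances the expected objective error still decreases by a constant factor per epoch. Thus linear convergence at an absolute rate does not prevent a quadratic termination time.

## 5 Conclusions

BDCA retains the data-independent finite termination of DCA on polyhedral problems with a separable convex part. The bound of $N$ iterations becomes $O(N^2\log(n+1))$ epochs. This is the exact worst-case order for $n\ge N^6$, and it is optimal up to a factor $O(\log^2N)$ for all other $n\ge3$. We have not determined the logarithmic factor in the latter range, or whether Proposition 5 extends to unequal values $c_j$.

## Appendix A. Proof of Theorem 7

*Construction.* Put $D=\lceil7\log N\rceil$, $A=\lfloor N/(54D)\rfloor$, $M_0=2DA$ and $M_1=2D(A+1)$. The least common multiple of $M_0$ and $M_1$ is
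$$
S=2DA(A+1)=\Theta(N^2/\log N).
$$
For $\epsilon\in\{0,1\}$ and $s\in\mathbb Z$, define the *symbol* $y_\epsilon(s)=(\epsilon,\ s\bmod M_\epsilon)$, of *type* $\epsilon$. Each of the first three blocks is a standard simplex with vertices indexed by the symbols. The remaining blocks are single points.

A symbol $y'$ has *age* $d\in[D]$ relative to $y$ if $y=y_\epsilon(s)$ and $y'=y_{\epsilon'}(s-d)$ for some $s\in[S]$. The age is unique because it is determined modulo $2D$. If the types differ, $s$ is unique as well. We also give $y$ age $0$ relative to itself.

The pieces are triples $(y,p,q)$ with $y$ a symbol and $p,q\in[3]$. There are $9(M_0+M_1)\le N$ of them. For such a piece, call $y'\ne y$ *admissible* in block $i$ if:

- it has an age relative to $y$;
- this age is $1$ when $i=p$;
- it has the type of $y$ if and only if $i=q$.

The surrogate of the piece is the linear function whose coefficient at vertex $y'$ of block $i\in[3]$ is
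$$
\begin{cases}0,&y'=y,\\ 1,&y'\text{ is admissible and has the type of }y,\\ 4^{S-s},&y'\text{ is admissible and has the other type, with }s\text{ as above},\\ 4^S,&\text{otherwise}.\end{cases}
$$
Let $-h$ be the minimum of these linear functions. The unique minimizer of the surrogate $(y,p,q)$ places $y$ in all three blocks and has value zero.

*The active piece.* For $4\le s\le S$, an *$s$-state* is a vertex whose three blocks carry symbols $y_{\epsilon_i}(s_i)$ such that both types occur and the $s_i$ are distinct positive integers in $[s-D,s-1]$ with maximum $s-1$. Let $p$ be the block with $s_p=s-1$, and let $q$ be the block whose type occurs only once. The piece $(y_{\epsilon_q}(s),p,q)$ has value
$$
1+2\cdot4^{S-s}<4^{S-s+1}.
$$
We claim that it is the only active piece.

Let $(y,p',q')$ be any piece of value less than $4^S$. Each block $i$ then has an age $d_i\in\{0,\dots,D\}$ relative to $y$. Choose a block $b$ of the same type $\epsilon$ as $y$, and put $s'=s_b+d_b$, so that $y=y_\epsilon(s')$. For every $i$, the integer $s'-s_i-d_i$ is divisible by $2D$ and has absolute value less than $2D$. Hence $s'=s_i+d_i$ for all $i$.

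Taking $i=p$ gives $s'\ge s-1$, and taking $i=p'$ gives $s'\le s$. If $s'=s-1$, a block of the other type costs $4^{S-s+1}$, so the piece is not active. If $s'=s$, all ages are positive, and admissibility forces $p'=p$, $q'=q$ and $\epsilon=\epsilon_q$. This proves the claim. In particular, no $s$-state is critical.

*Length of the run.* Start at the $4$-state $(y_0(1),y_1(2),y_1(3))$. Call an update *effective* if it samples one of the first three blocks. For $s<S$, an effective update at an $s$-state writes $y_{\epsilon_q}(s)$. This symbol has the minority type, so both types remain present.

The result is therefore an $(s+1)$-state unless some block retains an index $s_i\le s-D$. That requires the block to have been missed by at least $D-2$ consecutive effective updates. The probability that this ever happens before an $S$-state is reached is at most $3S(2/3)^{D-2}$, which is below $1/2$ for large $N$.

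With probability at least $1/2$, BDCA thus needs at least $S-3$ effective updates to reach a critical point. The waiting times for effective updates have mean $n/3$ and are independent of which blocks those updates select. The expected number of updates is at least $n(S-3)/6=\Omega(nN^2/\log N)$. ∎
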